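# Signed Simulator Ensembles Select Online Algorithms from Logs of Square-Root Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning algorithms are often compared in simulators fitted to the logs of an earlier study, even when the planned deployment is much longer than those logs. We determine, up to polylogarithmic factors, how far such a comparison can reach for arbitrary algorithms and arbitrary simulator classes. Suppose that $m$ users are each logged for $\tau$ episodes, the simulator class has a cover of size $N$, and the logs have coverage coefficient $C$. Once $\log m\ge\mathrm{polylog}(N\tau)$, a single weighted ensemble predicts the $T$-episode performance of every online algorithm on a new user with error

$$\mathrm{polylog}(N\tau)\sqrt{\frac{CT}{\tau\min\{\log m,\tau\}}}.$$

No smoothness, bounded likelihood ratio or finite state space is assumed, and no method can improve the rate beyond the polylogarithmic factor. Logs of length about $\sqrt{CT}$ therefore suffice when there are enough users. In contrast, every rule that averages per-user Plug-In, bootstrap or posterior simulators needs logs of length of order $CT$, however many users there are. The improvement comes from letting each log assign negative weights to simulators.

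## 1 Introduction

Trying several online reinforcement learning (RL) algorithms on real patients or hardware is rarely affordable, so the choice among them is made in simulation. Guo, Xu, Xu and Zhang (2026) ask how the estimation error of a fitted simulator affects this choice when data are scarce and the deployment is long. For UCB and Thompson Sampling in two-armed Gaussian bandits, they show that averaging over a bootstrap ensemble (*Uncertainty-Aware* selection) can improve greatly on a single fit (*Plug-In* selection). They leave open the theory for general environments and algorithms, and the construction of reliable ensembles for complex simulators.

If all data come from one environment, a general guarantee cannot reach past the length of the log. Two environments at Hellinger distance much less than $\tau^{-1/2}$ produce indistinguishable logs of $\tau$ episodes, yet a learner that runs much longer can behave quite differently in them.

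Applications often supply more than one environment. In mobile health, for example, a simulator is fitted to each participant of an earlier study, and candidates are scored on the resulting population (Trella et al., 2022). Online learning remains necessary however large the study is, because each new user is different. The design question is whether many short logs can stand in for long ones. We answer it for every simulator class, with three contributions.

1. **Ensembles that resolve below the sampling error.** For any $N$ models, we turn a log of $\tau$ episodes into signed weights whose expectation concentrates within Hellinger distance $\mathrm{polylog}(N\tau)/\tau$ of the truth (Theorem 1). Ordinary estimation stops at $\tau^{-1/2}$. The theorem trades this resolution against the size of the weights.
2. **Selection at horizons up to the square of the log length.** Averaging these weights over users evaluates all online algorithms simultaneously, up to horizon $\tau\min\{\log m,\tau\}/C$ within polylogarithmic factors (Theorem 2). The guarantee also holds on the scale of regret. For a well-specified finite class, maximum likelihood weights attain it too.
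3. **Matching limits.** No method reaches further, up to those factors (Theorem 3). Averaging nonnegative per-user ensembles fails at horizons of order $\tau/C$ (Proposition 4).

Additional users thus buy horizon at a logarithmic rate, until the horizon is quadratic in the log length. This holds whatever the internal structure of the simulator.

## 2 Problem setup

**Environments and algorithms.** An environment $M$ specifies, for each single-episode policy $\mu$, the law $P_M^\mu$ of the observations, actions and rewards in one episode. The environment resets between episodes, and the return of an episode lies in $[0,1]$. All spaces are arbitrary, so bandits, MDPs and partially observed systems are included. An online algorithm $\pi$ chooses the policy $\mu_t$ of episode $t\le T$ from earlier episodes and private randomness.

**Offline dataset.** Users' environments are drawn independently from an unknown population $G$. We observe logs $\mathcal D_1,\dots,\mathcal D_m$. The log of a user with environment $M$ consists of $\tau$ independent episodes from $p_M:=P_M^{\mu_b}$, where $\mu_b$ is a fixed behavior policy. The selected algorithm is deployed on a fresh user from $G$.

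**Simulator library.** We are given simulators $M_1,\dots,M_N$ and write $p_i=p_{M_i}$. Let $h(p,q)^2=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance, and set

$$L:=\log(3N\tau).$$

We make two assumptions, with constants $C\ge1$ and $\delta\ge0$.

- *Coverage.* For all $i,j,\mu$, we have $h(P_{M_i}^\mu,P_{M_j}^\mu)\le\sqrt C\,h(p_i,p_j)$.
- *Approximation.* For $G$-almost every $M$, some $i$ satisfies $h(p_M,p_i)\le\delta$ and $\sup_\mu h(P_M^\mu,P_{M_i}^\mu)\le\sqrt C\,\delta$.

Coverage is a Hellinger form of model-based concentrability (Uehara and Sun, 2022). In $H$-step MDPs whose state-action occupancy ratios are at most $C_0$, it holds with $C=O(HC_0)$ by the Hellinger chain rule (Jayram, 2009; Foster et al., 2024).

Approximation allows both misspecification and infinite classes. For a class with Hellinger covering numbers $O(1/\delta)^d$, uniformly over policies, a cover at $\delta=1/\tau$ gives $L=O(d\log(3\tau))$.

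**Selection objectives.** The first objective is $J_T(\pi,M)$, the expectation of any fixed $[0,1]$-valued function of the $T$ episodes. Examples are average return, final-episode return and a success score. The second is the regret

$$\mathrm{Reg}_T(\pi,M)=\mathbb E_{\pi,M}[\mathcal R_M],\qquad \mathcal R_M=\sum_{t=1}^T\Big(\sup_\mu v_M(\mu)-v_M(\mu_t)\Big),$$

where $v_M(\mu)$ is the expected return of $\mu$. Both objectives extend to populations by averaging.

An *ensemble* $\widehat G$ is a probability vector on the library. Optimizing either objective under $\widehat G$ over a candidate class $\Pi$ loses at most twice the largest evaluation error over $\Pi$.

**Averaging rules.** An *averaging rule* maps each log separately to a probability vector $w(\mathcal D_u)$ on the library, without reference to the candidates, and uses $\widehat G=\frac1m\sum_u w(\mathcal D_u)$. Per-user Plug-In selection takes $w$ to be a point mass at the fitted model. Per-user Uncertainty-Aware selection takes its bootstrap distribution. The posterior under a fixed prior is a third example.

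### 2.1 Related work

Existing guarantees for black-box algorithms rely on logs at least as long as the deployment. Replay (Mandel et al., 2016) consumes logged transitions as it simulates. Tuning over a population of tasks was studied by Hsu et al. (2019) and by Sharma and Suggala (2025), whose guarantee uses offline tasks of length at least $T$. Praharaj et al. (2026) give confidence intervals for a bandit algorithm in one parametric environment. In domain randomization, Chen et al. (2022) take the simulator distribution as given, and Fickinger et al. (2025) prove that a fitted distribution converges to a single true system.

The closest statistical results concern populations of coins. Tian et al. (2017) recover the distribution of biases to Wasserstein distance $O(1/\tau)$ from $\tau$ flips per coin, and Vinayak et al. (2019) obtain the rate $(\tau\log m)^{-1/2}$ with fewer coins. Li et al. (2015) treat mixtures of discrete distributions, at a cost that depends on the dimension of their linear span. Polyanskiy and Wu (2019) study signed linear estimators for related extrapolation problems. The episode laws of $N$ simulators can span $N$ dimensions even when the simulator has one physical parameter, so bounds in terms of linear dimension do not give our result.

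Our proof adapts ideas from two other areas. Wigderson and Yehudayoff (2012) recover sparse distributions on Boolean strings by halving and inclusion-exclusion, and De et al. (2016) improve their bound. Boolean coordinates are well separated, whereas a simulator can lie near the thresholds of many tests at once. Controlling these borderline tests is the main new step. We do it with a search modeled on the median mechanism (Roth and Roughgarden, 2010) and with random thresholds, as in the sparse vector technique (Dwork et al., 2009).

## 3 Signed ensembles in general environments

### 3.1 Negative weights resolve below the sampling error

Fitted simulators are more dispersed than the users they represent, because each fit contains estimation noise. Resampling adds further dispersion. Negative weights can cancel it.

**Theorem 1 (Signed ensembles).** *There is a universal constant $c$ with the following property. Let $p_1,\dots,p_N$ be any distributions on a common space, and let $cL^{5/2}/\tau\le\sigma\le1$. Then there are real-valued functions $w_1,\dots,w_N$ of $\tau$ samples such that:*

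*(i) For every sample,*
$$\sum_i|w_i|\le\exp\Big\{c\Big(L^3+\frac{L^5}{\tau\sigma^2}\Big)\Big\}.$$

*(ii) For every distribution $p$ with $\min_i h(p,p_i)\le\sigma$, there is a probability vector $\chi(p)$, supported on $\{i:h(p,p_i)\le cL^{3/2}\sigma\}$, such that*
$$\sum_i\big|\mathbb E_{p^{\otimes\tau}}[w_i]-\chi_i(p)\big|\le\frac1\tau.$$

For a single coin, a smoothed threshold of width $\sigma$ is nearly a polynomial of degree $1/\sigma$ in the bias, so it can be estimated almost without bias from about $1/\sigma$ flips. Locating $p$ among $N$ arbitrary models involves up to $N^2$ thresholds, and multiplying them would require logs of length polynomial in $N$. We show that, near the library, the required products can be rewritten exactly as signed sums of products with only $O(L^2)$ factors. The proof is in Appendix A.

### 3.2 Selection beyond the length of the logs

The *signed ensemble rule* computes $\frac1m\sum_u w(\mathcal D_u)$ and returns a nearest probability vector $\widehat G$ in $\ell_1$. Negative weights appear only in the intermediate step. Candidates are still run as black boxes in an ordinary weighted ensemble. Define

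$$\rho:=\frac{L^4}{\sqrt{\tau\min\{\log m,\tau\}}}+L^{3/2}\delta,$$

and let $W_h$ be the Wasserstein distance between populations with cost $h(p_M,p_{M'})$.

**Theorem 2 (Uniform evaluation).** *There is a universal constant $c$ such that the following holds whenever $\log m\ge cL^3$. For a choice of $\sigma$ depending only on $N,\tau,m,\delta$, the signed ensemble rule satisfies, for every $T$:*

*(i) $\mathbb E\,W_h(\widehat G,G)\le c\rho$.*

*(ii) With the supremum taken over all online algorithms,*
$$\mathbb E\sup_\pi|J_T(\pi,\widehat G)-J_T(\pi,G)|\le c\sqrt{CT}\,\rho.$$

*(iii) Suppose that $\mathbb E_{\pi,M}[\mathcal R_M^2]\le R^2$ for all $\pi\in\Pi$, all simulators $M$ and $G$-almost all $M$. Then*
$$\mathbb E\sup_{\pi\in\Pi}|\mathrm{Reg}_T(\pi,\widehat G)-\mathrm{Reg}_T(\pi,G)|\le c\sqrt{CT}\,\rho\,(R+\sqrt T).$$

*If $G$ is supported on the library, the same bounds hold with $\delta=0$ for the maximum likelihood ensemble*
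$$\widehat G\in\arg\max_{g}\ \sum_{u=1}^m\log\sum_{i=1}^N g_i\,p_i^{\otimes\tau}(\mathcal D_u),$$
*where $g$ ranges over probability vectors.*

For $\delta\le1/\tau$, error $\varepsilon\le1$ in (ii) is achieved once

$$\tau\gtrsim\frac{L^4\sqrt{CT}}{\varepsilon},\qquad \log m\gtrsim L^3+\frac{L^8\,CT}{\varepsilon^2\tau}.$$

Part (iii) is the relevant statement for tuning exploration, since all no-regret algorithms have nearly the same average return. When $R=O(\sqrt T)$, the same data select a candidate whose regret is within $O(\varepsilon\sqrt T)$ of the best. The last assertion shows that, for a well-specified library, the signed weights need not be constructed: a concave maximization over ensemble weights is enough.

## 4 Limits of ensemble selection

Both terms of $\min\{\log m,\tau\}$ are necessary, even if one may deploy any algorithm at all.

**Theorem 3 (Lower bound).** *There is a universal $c>0$ with the following property. For positive integers $m,\tau,T$ and $D\le\tau$, and for $C\ge1$, put*
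$$\varepsilon=\min\Big\{1,\ \sqrt{CT}\Big(\frac{D}{\sqrt{\tau(D+\log m)}}+\frac1\tau\Big)\Big\}.$$
*There is a library of at most $(\tau+T+2)^D$ one-step, two-action environments, with coverage $C$ and with $\mathcal R_M\le\sqrt T$ always, such that:*

*(i) For every rule that maps the logs to an online algorithm, there is a population on the library under which its expected regret is at least $c\varepsilon\sqrt T$, while a constant policy has zero regret.*

*(ii) For some bounded objective $J_T$, every rule that chooses between the two constant policies has expected loss at least $c\varepsilon$ under some population on the library.*

With $D=1$, this matches Theorem 2(ii) and (iii) up to polylogarithmic factors. Larger $D$ shows that a polynomial dependence on $\log N$ is unavoidable.

**Proposition 4 (Averaging rules do not extrapolate).** *There is a universal $c>0$ with the following property. For all $\tau,T$ and $C\ge1$, there is a library of $O(\sqrt\tau)$ environments, with coverage $C$ and with $\mathcal R_M\le\sqrt T$ always, on which every averaging rule fails as follows. For every $m$, there are a population on the library and two constant policies such that the rule's choice between them has expected excess regret at least*
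$$c\sqrt T\,\min\{1,\sqrt{CT/\tau}\}.$$

For example, fix $C$ and let $T=\tau^a$ with $1<a<2$. On this library, every averaging rule has worst-case excess regret of order $\sqrt T$ for every $m$. The signed and maximum likelihood ensembles achieve $o(\sqrt T)$ with enough users. Both results of this section are proved in Appendix B.

## 5 Discussion

Up to factors polynomial in $L$, the horizon that a simulator ensemble can reach in the worst case is $\tau\min\{\log m,\tau\}/C$. The result also cautions study designers: extrapolating by a factor $r$ requires a number of users exponential in $r$, so longer logs are usually the cheaper investment.

Several gaps remain. The power of $L$ is four in the upper bound and one, up to logarithms, in the lower bound. Theorem 2 needs $\log m\gtrsim L^3$, and covers of parametric classes are exponentially large in the dimension, so our results are statistical rather than computational. Finally, the proof uses a fixed behavior policy and does not cover logs collected by an earlier learning algorithm.

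## Appendix A. Theoretical analysis of signed ensembles

**Notation.** All constants $c_0,c_1,\dots$, and those hidden in $O(\cdot)$ and $\gtrsim$, are universal. For an event $E$, let $\theta_E(p)=2\arcsin\sqrt{p(E)}\in[0,\pi]$. We use $\mathrm{TV}\le h$ throughout.

### A.1 Main results and proofs

**Proof of Theorem 1.** The case $N=1$ is trivial, so let $N\ge2$. Increasing $\sigma$ by a factor of at most $4/3$, we may assume that $\pi/\sigma$ is an integer.

*Step 1: coordinates and tests.* For each pair of models, take the event from Lemma 5(ii) and its complement. This gives $n\le N^2$ events $E_1,\dots,E_n$. Write $x(p)=(\theta_{E_e}(p))_{e\le n}$ and $x^i=x(p_i)$. Then

$$h(p_i,p_j)\le O(\sqrt L)\,\|x^i-x^j\|_\infty+2/\tau.\tag{1}$$

Call $i$ an *anchor* of $x$ if $\|x-x^i\|_\infty\le3\sigma$, and call $x$ *admissible* if it has an anchor. By Lemma 5(i), $h(p,p_i)\le\sigma$ implies that $i$ is an anchor of $x(p)$.

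Let $\varphi$ be the smooth step function of Lemma 6. The *test* with coordinate $e$ and threshold $t\in\sigma\mathbb Z$ is $F(x)=\varphi((x_e-t)/\sigma)$. Put $s=4\sigma$. For any anchor $i$ of $x$,

$$F(x)>0\ \Rightarrow\ x^i_e>t-s,\qquad F(x)<1\ \Rightarrow\ x^i_e<t+s.\tag{2}$$

For nonempty $S\subseteq[N]$, let $\mathrm{med}_e(S)$ be the midpoint of the median interval of $(x^i_e)_{i\in S}$. At most half of $S$ lies strictly on either side of it.

*Step 2: a partition of unity.* Build a tree whose root carries the set $[N]$. A node $v$ with set $S_v$ has a child for each coordinate $e$, carrying $\{i\in S_v:x^i_e>\mathrm{med}_e(S_v)\}$. Children with empty sets are omitted. The depth is at most $\ell=\lfloor\log_2N\rfloor$, so there are at most $(n+1)^\ell$ nodes.

For $0\le d\le\ell$ and $e\le n$, let $g_{d,e}$ be independent nonnegative integers with $\mathbb P(g_{d,e}\ge j)=2^{-j}$. Put $B=\lceil\log_2(4n(\ell+1))\rceil=O(L)$. At a node $v$ of depth $d$, let $F_{v,e}$ be the test with coordinate $e$ and threshold

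$$t_{v,e}=\sigma\lceil\mathrm{med}_e(S_v)/\sigma\rceil+2s(B-g_{d,e}).$$

The tree itself does not depend on the $g_{d,e}$. With probability at least $3/4$, all $g_{d,e}$ are less than $B$. Assume this for the rest of the step.

Given an admissible $x$, run the following search from the root. At node $v$, consider $e=1,\dots,n$ in order. With probability $F_{v,e}(x)$ the test *fires*, and the search moves immediately to child $e$. If no test fires, it stops at $v$.

Fix an anchor $i$. If $i\in S_v$ and test $e$ fires, then (2) gives $x^i_e>\mathrm{med}_e(S_v)$, so child $e$ exists and contains $i$. The search is therefore well defined, and its stopping probabilities $\chi_v(x)$ sum to one.

If $\chi_v(x)>0$, then $F_{v,e}(x)<1$ for every $e$. By (2), $x^i_e<\mathrm{med}_e(S_v)+2s(B+1)$ for every $e$. Complementing an event replaces its coordinate, and its median, by their reflections about $\pi/2$. Hence

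$$\|x^i-\mathrm{med}(S_v)\|_\infty\le2s(B+1).$$

Label $v$ with an index $j(v)$ that minimizes $\|x^j-\mathrm{med}(S_v)\|_\infty$. Then $\|x^i-x^{j(v)}\|_\infty=O(L\sigma)$. Define

$$\chi_j(p)=\sum_{v:\,j(v)=j}\chi_v(x(p)).$$

By (1) and $\sigma\ge1/\tau$, this probability vector has the support required in (ii).

*Step 3: shortening the products.* Each $\chi_v$ is a product of at most $\ell$ factors $F$, one for each test that fired, and a product $\prod_{j=1}^{n_v}(1-F_j)$ over the $n_v\le n(\ell+1)$ tests that did not. Test $F_j$ has a deterministic coordinate $e_j$ and a threshold $t_j=u_j-2sg_j$. Here $u_j$ is deterministic, and the $g_j$ are distinct members of the family $(g_{d,e})$, hence independent.

We expand the long product one factor at a time. We maintain a list of terms $(Q,S)$, where $Q$ is a signed product of factors and $S\subseteq[N]$, starting from $(1,[N])$. At step $j$, for each term, put $z=\mathrm{med}_{e_j}(S)$ and replace the term as follows.

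- **(a)** If $t_j\ge z+s$, use the two terms $(Q,S)$ and $(-QF_j,\ \{i\in S:x^i_{e_j}>z\})$.
- **(b)** If $t_j<z-s$, use $(Q(1-F_j),\ \{i\in S:x^i_{e_j}<z\})$.
- **(c)** If $z-s\le t_j<z+s$, use $(Q(1-F_j),\ S)$.

Discard every term whose set is empty.

By (2) and induction, $Q(x)\ne0$ implies that every anchor of $x$ lies in $S$. Discarded terms therefore vanish at admissible points, and the surviving terms sum to $\prod_j(1-F_j)$ at every such point.

Case (b) and the second option of case (a) each shrink the set by at least half. A surviving term has therefore undergone at most $\ell$ such steps. It is determined by the set $I$ of steps at which it took the second option of (a), and $|I|\le\ell$. So there are at most $(n_v+1)^\ell$ surviving terms. It remains to bound the number of factors contributed by case (c).

Fix $I$ with $|I|\le\ell$. Follow the term that, in case (a), takes the second option exactly when $j\in I$, and stop if it is discarded. Its set before step $j$, and hence $z$, depends only on $g_1,\dots,g_{j-1}$.

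The interval $[z-s,z+s)$ contains at most one possible value of $t_j$. If it contains none, case (c) cannot occur. If it contains $u_j-2sg^*$, then case (c) is the event $g_j=g^*$ and case (b) is the event $g_j>g^*$. Both have probability $2^{-g^*-1}$. In either situation,

$$\mathbb P(\text{case (c)}\mid g_1,\dots,g_{j-1})\le\mathbb P(\text{case (b)}\mid g_1,\dots,g_{j-1}).$$

Let $Y_b$ and $Y_c$ count the occurrences of the two cases so far. The inequality shows that $(3/2)^{Y_c}(1/2)^{Y_b}$ is a supermartingale. A surviving term has $Y_b\le\ell$, so Markov's inequality gives

$$\mathbb P(\text{the term survives with }Y_c\ge r_0)\le2^\ell(2/3)^{r_0}.$$

There are $e^{O(L^2)}$ pairs $(v,I)$. For some $r_0=O(L^2)$, the union of these events has probability at most $1/4$. Fix a realization of $(g_{d,e})$ outside this union for which all $g_{d,e}<B$.

At admissible points, all the functions $\chi_v$ are now represented using $e^{O(L^2)}$ signed products in total. Each product has at most $r=2\ell+r_0=O(L^2)$ factors of the form $F$ or $1-F$.

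*Step 4: truncation.* Expand every factor in its cosine series. This writes each $\chi_v$ as a sum of monomials $a\prod_{j\le r}\cos(k_jx_{e_j})$. Lemma 6 and the subadditivity of $u\mapsto u^{5/6}$ show that, summing over all monomials of all nodes,

$$\sum|a|\exp\Big\{c_0\Big(\sigma\sum_jk_j\Big)^{5/6}\Big\}\le e^{O(L^2)}\,O(L)^r\le e^{c_1L^2(1+\log L)}.\tag{3}$$

Drop the monomials with $\sum_jk_j>K:=c_2L^{5/2}/\sigma$. Since $(\sigma K)^{5/6}=c_2^{5/6}L^{25/12}$ and $1+\log L=O(L^{1/12})$, a large enough $c_2$ makes the total error at most $e^{-L}\le1/\tau$. The assumption on $\sigma$ ensures that $K\le\tau$.

*Step 5: unbiased estimation.* In each remaining monomial, give every factor with $k_j\ge1$ its own block of $b_j=k_j\lfloor\tau/K\rfloor$ samples. These disjoint blocks fit within the $\tau$ samples. Apply Lemma 7 to the number of samples of block $j$ that fall in $E_{e_j}$, and multiply the results. By independence, this estimates $\prod_j\cos(k_jx_{e_j}(p))$ without bias. Its absolute value is at most

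$$(\tau+1)^r\exp\Big(\sum_j\frac{k_j}{\lfloor\tau/K\rfloor}\Big)\le(\tau+1)^re^{2K^2/\tau}.$$

Let $w_j$ be the sum of these estimators, with their coefficients, over the nodes labeled $j$. Step 4 gives (ii). Combining the last bound with (3) gives (i). ∎

**Proof of Theorem 2.** Assume $\log m\ge c_3L^3$ for a large constant $c_3$, and take

$$\sigma=\max\Big\{\delta,\ \frac{c_3L^{5/2}}{\sqrt{\tau\min\{\log m,\tau\}}}\Big\}.$$

Then $L^{3/2}\sigma=O(\rho)$ and $1/\tau\le\rho$. If $\sigma>1$, any ensemble satisfies the claims. Otherwise Theorem 1 applies, and for large $c_3$ it gives $\sum_i|w_i|\le m^{1/4}$.

Let $\bar G=\int\chi(p_M)\,G(dM)$. Each coordinate of $\frac1m\sum_uw(\mathcal D_u)$ has standard deviation at most $m^{-1/4}$, and $Nm^{-1/4}\le1/\tau$. The mean of this vector is within $1/\tau$ of $\bar G$ in $\ell_1$. Projection at most doubles the error, so

$$\mathbb E\|\widehat G-\bar G\|_1\le4/\tau.\tag{4}$$

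Couple $G$ and $\bar G$ by drawing $M\sim G$ and then $j\sim\chi(p_M)$. Almost surely, $h(p_M,p_j)=O(\rho)$. Together with (4), this proves (i).

Let $i$ be the index that the approximation assumption supplies for $M$. By coverage and the triangle inequality, for every $\mu$,

$$h(P_M^\mu,P_{M_j}^\mu)\le\sqrt C\,\big(\delta+h(p_i,p_j)\big)\le\eta$$

for some $\eta=O(\sqrt C\rho)$. Given any common history, the laws of the next episode thus have Hellinger affinity at least $1-\eta^2/2$. By induction, the laws of the whole interaction, including private randomness, have affinity at least $1-T\eta^2/2$. Their Hellinger distance is therefore at most $\eta\sqrt T$. This bounds $|J_T(\pi,M)-J_T(\pi,M_j)|$ for every $\pi$, and (ii) follows from (4).

For (iii), we may assume $\eta\sqrt T\le1$, since both regrets lie in $[0,R]$. Along every interaction, $|\mathcal R_M-\mathcal R_{M_j}|\le2T\eta$. For any two laws $P,P'$ and any function $X$, the Cauchy–Schwarz inequality gives

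$$|\mathbb E_PX-\mathbb E_{P'}X|\le h(P,P')\big(\|X\|_{L^2(P)}+\|X\|_{L^2(P')}\big).$$

Taking $X=\mathcal R_M$,

$$|\mathrm{Reg}_T(\pi,M)-\mathrm{Reg}_T(\pi,M_j)|\le\eta\sqrt T(2R+2T\eta)+2T\eta\le\eta\sqrt T(2R+4\sqrt T).$$

Replacing $\bar G$ by $\widehat G$ costs at most $R\|\widehat G-\bar G\|_1$. This proves (iii).

Finally, suppose that $G$ is supported on the library and that $\widehat G$ maximizes the likelihood. Write $f_g=\sum_ig_ip_i^{\otimes\tau}$. Round each coordinate of $g$ up to a multiple of $1/(m^2N)$. This produces one of at most $(m^2N+1)^N$ functions $\bar f\ge f_g$, with $\int(\bar f-f_g)\le m^{-2}$. Consequently,

$$\int\sqrt{\bar ff_G}\le1-\tfrac12h(f_g,f_G)^2+\tfrac1m.$$

The rounding of $\widehat G$ satisfies $\prod_u\sqrt{\bar f(\mathcal D_u)/f_G(\mathcal D_u)}\ge1$. Markov's inequality and a union bound give

$$\mathbb P\big(h(f_{\widehat G},f_G)^2\ge y\big)\le(m^2N+1)^Ne^{1-my/2}.$$

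Hence $\mathbb E\,h(f_{\widehat G},f_G)=O\big(\sqrt{N\log(mN)/m}\big)$. Put $\widetilde G=\sum_i\widehat G_i\,\chi(p_i)$. Applying Theorem 1 under both $\widehat G$ and $G$,

$$\mathbb E\|\widetilde G-\bar G\|_1\le2/\tau+2m^{1/4}\,\mathbb E\,h(f_{\widehat G},f_G)=O(1/\tau).$$

The coupling argument above compares $\widehat G$ with $\widetilde G$ exactly as it compares $G$ with $\bar G$. The triangle inequality gives (i)–(iii). ∎

### A.2 Auxiliary lemmas

These three lemmas are versions of known facts. Lemma 5 is a one-bit quantization bound (Bhatt et al., 2021; Pensia et al., 2024), Lemma 6 uses the construction of Ingham (1934), and Lemma 7 is the coefficient bound of Vinayak et al. (2019). We prove the forms used above.

**Lemma 5 (One event per pair).** *Let $p,q$ be distributions and let $\tau\ge2$.*

*(i) Every event $E$ satisfies $|\theta_E(p)-\theta_E(q)|\le3h(p,q)$.*

*(ii) Some event $E$ satisfies $h(p,q)^2\le2\lceil\log_2\tau\rceil\,|\theta_E(p)-\theta_E(q)|^2+2/\tau^2$.*

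*Proof.* Bernoulli laws with angles $\theta,\theta'\in[0,\pi]$ have Hellinger distance $2\sin(|\theta-\theta'|/4)\ge|\theta-\theta'|/3$. Data processing gives (i).

For $1\le j\le\lceil\log_2\tau\rceil$, consider the event $E=\{2^{-j}<1-\sqrt{q/p}\le2^{1-j}\}$ and its counterpart with $p$ and $q$ exchanged. Outside all these events, $(\sqrt p-\sqrt q)^2\le\max(p,q)/\tau^2$, which integrates to at most $2/\tau^2$. For $E$ as above, $\sqrt{q(E)}\le(1-2^{-j})\sqrt{p(E)}$. Therefore

$$\int_E(\sqrt p-\sqrt q)^2\le4^{1-j}p(E)\le4\big(\sqrt{p(E)}-\sqrt{q(E)}\big)^2\le|\theta_E(p)-\theta_E(q)|^2.$$

The event with the largest contribution satisfies (ii). ∎

**Lemma 6 (A smooth step).** *There are $c_0>0$ and a function $\varphi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with the following property. Suppose that $\sigma\ge1/\tau$ and that $\pi/\sigma$ and $t/\sigma$ are integers. Then on $[0,\pi]$, each of $\varphi((\theta-t)/\sigma)$ and $1-\varphi((\theta-t)/\sigma)$ has an expansion $\sum_{k\ge0}a_k\cos k\theta$ with*
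$$\sum_k|a_k|e^{c_0(\sigma k)^{5/6}}=O(L).$$

*Proof.* Let $\varphi$ be the distribution function of $Z=\gamma\sum_{j\ge1}j^{-6/5}U_j$, where the $U_j$ are independent and uniform on $[0,1]$ and $\gamma^{-1}=\sum_jj^{-6/5}$. Each term with $j\le(\gamma|\xi|/4)^{5/6}$ contributes a factor of modulus at most $1/2$ to the characteristic function at $\xi$. Hence $|\mathbb Ee^{\mathrm i\xi Z}|\le2e^{-2c_0|\xi|^{5/6}}$ for some $c_0>0$.

By the integrality assumptions, either the function is constant on $[0,\pi]$ or $[t,t+\sigma]\subseteq[0,\pi]$. In the second case, integration by parts gives, for $k\ge1$,

$$|a_k|=\frac2{\pi k}\big|\mathbb E\sin\big(k(t+\sigma Z)\big)\big|\le\frac2k\,e^{-2c_0(\sigma k)^{5/6}}.$$

Also $|a_0|\le1$. The weighted sum is therefore $O(1+\log\tau)$. ∎

**Lemma 7 (Estimating a cosine).** *For integers $1\le k\le b$, there is a function $\psi$ with $|\psi|\le(b+1)e^{k^2/b}$ such that $\mathbb E\psi(X)=\cos k\theta$ whenever $X\sim\mathrm{Bin}(b,\sin^2(\theta/2))$.*

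*Proof.* Write $(1+z)^{b+k}(1-z)^{b-k}=\sum_j\kappa_jz^j$. With $\alpha=\cos(\theta/2)$ and $\beta=\sin(\theta/2)$,

$$\cos k\theta=\mathrm{Re}\big[(\alpha+\mathrm i\beta)^{b+k}(\alpha-\mathrm i\beta)^{b-k}\big]=\sum_{j=0}^b(-1)^j\kappa_{2j}\beta^{2j}\alpha^{2b-2j}.$$

Thus $\psi(j)=(-1)^j\kappa_{2j}/\binom bj$ is unbiased.

On $|z|=1$ we have $|\alpha\pm\beta z|^2=1\pm y$ for some $y\in[-1,1]$. Cauchy's coefficient estimate gives

$$|\kappa_{2j}|\beta^{2j}\alpha^{2b-2j}\le\max_{|y|\le1}(1+y)^{(b+k)/2}(1-y)^{(b-k)/2}\le e^{k^2/b},$$

because the maximum is at $y=k/b$ and $1\pm y\le e^{\pm y}$. Now choose $\theta$ with $\beta^2=j/b$. Then $j$ is a mode of the binomial law, so $\binom bj\beta^{2j}\alpha^{2b-2j}\ge1/(b+1)$. The bound on $\psi(j)$ follows. ∎

## Appendix B. Theoretical analysis of the lower bounds

### B.1 Main results and proofs

**Proof of Theorem 3.** With the function $k_*$ from Lemma 8, let $k=\max\{k_*(\tau,m),k_*(T,1)\}$. Take the distributions $G_+,G_-$ on angle vectors supplied by that lemma, and set

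$$A=\min\Big\{\frac{\sqrt{CD}}{6k},\ \frac1{12\sqrt T}\Big\}.$$

Each $\theta$ in the support of $G_\pm$ defines an environment with two actions.

- Action 0 reveals $D$ independent coins with biases $\sin^2(\theta_j/2)$ and pays an independent $\mathrm{Bernoulli}(1/2)$ reward.
- Action 1 pays a $\mathrm{Bernoulli}(1/2\pm A)$ reward and reveals nothing else.

The behavior policy plays action 0. There are at most $(k+1)^D\le(\tau+T+2)^D$ environments, and $\mathcal R_M\le AT\le\sqrt T$.

If $k=k_*(T,1)$, then $k=O(\sqrt T)$ and $A\sqrt T\gtrsim1$. Otherwise $1/k\gtrsim1/\tau+\sqrt{D/(\tau(D+\log m))}$. In both cases $A\sqrt T\gtrsim\varepsilon$.

*Coverage.* Action 0 is the behavior policy. Action 1 has the same law within each support, and squared Hellinger distance at most $8A^2\le CD/(4k^2)$ between the two supports. By Lemma 8(i) and $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, the laws of action 0 at points in different supports have affinity

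$$\prod_j\cos\big((\theta_j-\theta_j')/2\big)\le e^{-D/(4k^2)}.$$

Since $D\le\tau\le k^2$, their squared Hellinger distance is at least $D/(4k^2)$. Coverage therefore holds for both actions, and hence for randomized policies.

*Part (i).* Generate the deployment from $T$ outcomes of each action drawn in advance. Under either population, the logs, the outcomes of action 0 and the outcomes of action 1 are independent. Between $G_+$ and $G_-$, the first two have total variation distance at most $1/8$ each by Lemma 8(ii). The third has distance at most $\sqrt{8A^2T}\le1/4$. The total is at most $1/2$.

Let $X$ be the fraction of episodes in which action 1 is played. The expected regrets under the two populations sum to

$$AT\big(\mathbb E_+[1-X]+\mathbb E_-[X]\big)\ge AT/2.$$

One of them is at least $AT/4\gtrsim\varepsilon\sqrt T$. Under each population, one constant policy has zero regret.

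*Part (ii).* Give score $1$, $1/2$ or $0$ according as the total reward is above, equal to or below $T/2$. Always playing action 0 has value $1/2$. Always playing action 1 has value $1/2\pm z$ under $G_\pm$, for some $z>0$.

For $T=2j+1$ or $T=2j+2$, the derivative of the expected score in the reward mean $\lambda$ is $(2j+1)\binom{2j}j(\lambda(1-\lambda))^j$. This is at least a constant times $\sqrt T$ when $|\lambda-1/2|\le A$, so $z\gtrsim A\sqrt T$. The logs have total variation distance at most $1/8$. Every rule therefore chooses wrongly with probability at least $7/16$ under one of the two populations. ∎

**Proof of Proposition 4.** Use the same construction with $D=1$ and $k=k_*(\tau,1)=O(\sqrt\tau)$. Then $A\sqrt T\gtrsim\min\{1,\sqrt{CT/\tau}\}$. Add two actions whose rewards are $\mathrm{Bernoulli}(1/2+A/2)$ and $\mathrm{Bernoulli}(1/2-A/2)$ in every environment. Coverage is unchanged, and $\mathcal R_M\le3AT/2\le\sqrt T$.

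Under the probability vector $w(\mathcal D_u)$, action 1 has mean $1/2+AZ_u$ for some $Z_u\in[-1,1]$. The laws of a single log under $G_+$ and $G_-$ have total variation distance at most $1/8$, so $\mathbb E_+Z_u-\mathbb E_-Z_u\le1/4$. Hence $\mathbb E_+Z_u\le1/8$ or $\mathbb E_-Z_u\ge-1/8$.

In the first case, Markov's inequality applied to $1+\frac1m\sum_uZ_u$ shows that $\frac1m\sum_uZ_u<1/2$ with probability at least $1/4$ under $G_+$. On that event, the rule prefers the action with mean $1/2+A/2$ to action 1, and incurs excess regret $AT/2$.

In the second case, the symmetric argument under $G_-$ shows that, with probability at least $1/4$, the rule prefers action 1 to the action with mean $1/2-A/2$. The excess regret is again $AT/2$.In both cases the expected excess regret is at least $AT/8$. ∎

### B.2 Auxiliary lemma

**Lemma 8 (Separated populations with similar logs).** *For a sufficiently large universal constant $c_4$, define*
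$$k_*(t,m)=\min\Big\{t+1,\ \Big\lceil c_4\sqrt{t\,(1+(\log m)/D)}\Big\rceil\Big\}.$$
*For all integers $k,D\ge1$, there are distributions $G_+,G_-$ on $\{0,\pi/k,\dots,\pi\}^D$ such that:*

*(i) Any point in the support of $G_+$ differs from any point in the support of $G_-$ in at least $D/4$ coordinates.*

*(ii) Draw $\theta\sim G_\pm$, and flip each of $D$ independent coins with biases $\sin^2(\theta_j/2)$ exactly $t$ times. Whenever $k\ge k_*(t,m)$, the two laws of the flips have total variation distance at most $1/(8m)$.*

*Proof.* Let $\nu$ be the law of $|\theta|$ when $\theta$ is uniform on the $2k$ multiples of $\pi/k$ in $(-\pi,\pi]$. Under $\nu$, the sign $y(\theta)=\cos k\theta$ is uniform on $\{\pm1\}$. Define

$$f_j(\theta)=\binom tj\sin^{2j}(\theta/2)\cos^{2t-2j}(\theta/2),\qquad \omega=\sum_{j=0}^t\Big|\int f_j\,y\,d\nu\Big|\le1.$$

The integral is the sum of the Fourier coefficients $\hat f_j(l)$ over the odd multiples $l$ of $k$. Since $f_j$ has degree at most $t$, we have $\omega=0$ when $k>t$.

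For real $u$, we have $\sum_j|f_j(\theta+\mathrm iu)|=\cosh^tu\le e^{tu^2/2}$. Shifting the contour of integration by $|l|/t$ gives $\sum_j|\hat f_j(l)|\le e^{-l^2/(2t)}$. Thus $\omega\le3e^{-k^2/(2t)}$ when $k^2\ge t$.

Take a maximal binary linear code $\mathcal K^\perp$ of length $D$ whose nonzero words all have weight greater than $D/50$. By maximality, the Hamming balls of radius $D/50$ around its words cover the cube. Its dual $\mathcal K$ is therefore no larger than one such ball, which gives $|\mathcal K|\le e^{D/8}$.

View $\mathcal K$ as a subgroup of $\{\pm1\}^D$. For a uniform sign vector $Y$,

$$\mathbb E\max_{z\in\mathcal K}\langle Y,z\rangle\le\sqrt{2D\log|\mathcal K|}\le D/2.$$

So some $y^0$ has Hamming distance at least $D/4$ from $\mathcal K$. Let $G_+$ and $G_-$ be $\nu^{\otimes D}$ conditioned on $(y(\theta_j))_j$ lying in $\mathcal K$ and in the coset $y^0\mathcal K$, respectively. This gives (i).

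Identify the words of $\mathcal K^\perp$ with subsets $S\subseteq[D]$. The density of $G_+-G_-$ with respect to $\nu^{\otimes D}$ is

$$\sum_{\emptyset\ne S\in\mathcal K^\perp}\Big(1-\prod_{j\in S}y^0_j\Big)\prod_{j\in S}y(\theta_j).$$

The numbers of heads are sufficient statistics, and they are independent given $\theta$. The total variation distance in (ii) is therefore at most

$$\sum_{\emptyset\ne S\in\mathcal K^\perp}\omega^{|S|}\le2^D\omega^{D/50}.$$

This vanishes if $k>t$. Otherwise $k\ge k_*(t,m)$ gives $k^2/t\ge c_4^2(1+(\log m)/D)$, and the bound is at most $1/(8m)$ for large $c_4$. ∎
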